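\documentclass[10pt,fleqn]{article}
\usepackage{amssymb,amsfonts,amsmath,amsthm}
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}
\newtheorem{proposition}[lemma]{Proposition}
\newtheorem{remark}[lemma]{Remark}
\newcommand{\mR}{\mathbb{R}}
\newcommand{\mK}{\mathbb{K}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\Z}{\mathcal{Z}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\hS}{\widehat{S}}
\newcommand{\bq}{\begin{equation}}
\newcommand{\eq}{\end{equation}}
\newcommand{\bma}{\begin{bmatrix}}
\newcommand{\ema}{\end{bmatrix}}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}

\title{\LARGE \bf A complete set of local moves for\\ linear passive port-Hamiltonian networks}
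\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A port-Hamiltonian model is a network of ideal elements, and many different networks have the same transfer function. This paper considers finite linear time-invariant networks with nonnegative energy, ideal transformers being admitted. It shows that any two of them with the same transfer function are connected by passive moves of bounded size from a fixed list. If both networks are reciprocal, then no gyrators are needed along the way. Furthermore, if all transfer function preserving replacements up to a fixed size are allowed, then the state never has to be augmented. With gyrators admitted, this last result also holds for equality of the full port behaviors. A step involves at most two storage elements, or four in the reciprocal case, and both numbers are optimal.
\end{abstract}

\section{Introduction}
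In port-Hamiltonian modeling a physical system is described by ideal elements that store, dissipate and route energy. For linear systems, van der Schaft and Mehrmann \cite{SchM23} showed that the routing and dissipating elements together amount precisely to a maximally monotone structure. They concluded that two definitions of a port-Hamiltonian differential-algebraic (DAE) system describe the same class; further translations between formulations are given in \cite{MehS22,GerPPS23,MehS26}. These results leave open how two different \emph{models of the same system} are related. In practice, models are converted into each other by rules such as the star-delta transformation, which exchange a few elements for a few others. The question is whether a fixed stock of such rules, using passive elements only, accounts for all equivalences between networks of any size.

To describe all networks equivalent to a given one is the \emph{equivalence problem} of Cauer \cite{Cau58}, whose linear transformations settle the lossless reciprocal case. For networks with losses, Oono and Yasuura \cite{OonY54} described the possible lossless parts by means of para-unitary multipliers; see also \cite{Bel68}. State space theory parametrizes the minimal networks by their storage functions \cite{Wil72,AndV73}, and uncontrollable passive systems are treated in \cite{Hug17}. These descriptions are global: they use matrices whose size and degree grow with the network. On the other hand, complete systems of \emph{local} rules are known for linear relations and signal flow diagrams \cite{BaeE15,BonSZ17}, and for Lagrangian relations \cite{BooCC24}. They apply to circuits, cf. \cite{BaeF18}, but the intermediate diagrams need not be passive networks. The closest passive result known to us is the calculus of convex quadratic problems in \cite{SteZPS24}, which in effect covers networks of resistors and transformers, without dynamics.

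The present paper gives a local solution of the equivalence problem for linear passive networks with ideal transformers. The first main result (Theorem \ref{th:moves}) is that two networks have the same transfer function if and only if they are connected by four kinds of moves of bounded size: static identities, changes of coordinates on at most two storage elements, removal of a detached loop, and absorption of an all-pass section by a resistor. The same is true within the class of reciprocal networks, where the proof rests on quadratic forms over $\mR(s^2)$. These moves may temporarily add storage elements. The second main result (Theorems \ref{th:general} and \ref{th:rec}) is that this can be avoided by allowing all valid replacements up to a fixed size. If gyrators are admitted, then this also holds for the full port behavior, including uncontrollable modes. Finally, the number of storage elements that a step must be allowed to contain is shown to be exactly two in general, and exactly four in the reciprocal case.

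\medskip
\noindent
{\bf Notation} Symmetric matrices are identified with quadratic forms, and $|x|_Q^2:=x^\top Qx$. The Moore--Penrose inverse of $M$ is $M^+$. A contraction is a matrix of spectral norm at most one. For a matrix $U$ over $\mK:=\mR(s)$ we write $\overline{U}(s):=U(-s)$.

\section{Linear port-Hamiltonian DAE systems defined by networks}
A port carries a scalar flow $f$ and a scalar effort $e$, whose product is the incoming power. An $m$-dimensional subspace of pairs $(f,e) \in \mR^m \times \mR^m$ is a \emph{maximally monotone structure} if $e^\top f \geq 0$ on it, and a \emph{Dirac structure} if $e^\top f=0$ on it. A maximally monotone structure is \emph{resistive}, or a nonnegative Lagrange structure, if $e^\top \tilde f=\tilde e^\top f$ for any two of its elements. A Dirac structure is \emph{separable} if it equals $V^\perp \times V$ for a subspace $V \subset \mR^m$, called its effort space. Ports are joined by \emph{bonds}, which impose $f=-f'$ and $e=e'$. We use the following facts from \cite[Section 3]{SchM23} and \cite{MehS22}.

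\begin{proposition}\label{prop:known}
A composition of maximally monotone structures is maximally monotone, and likewise for Dirac structures and for resistive structures. Any maximally monotone structure has the form
\bq\label{eq:form}
\M=\{(f,e) \mid e \in \E_1, \; \tilde e^\top f=\mu(\tilde e,e) \mbox{ for all } \tilde e \in \E_1\}
\eq
for a unique subspace $\E_1$ and a unique bilinear form $\mu$ on $\E_1$ with $\mu(e,e) \geq 0$. It is resistive if and only if $\mu$ is symmetric.
\end{proposition}

\begin{definition}
An \emph{element} is a Dirac structure with at most three ports (a \emph{junction element}), a resistor $f=e$, a capacitor $f=\dot e$, or an inductor $e=\dot f$. The last two are the \emph{storage elements}. A \emph{network} is a finite set of elements, some of whose ports are joined in pairs by bonds. The remaining ports are numbered and are called external. A network is \emph{static} if it has no storage elements, \emph{lossless} if it has no resistors, and \emph{reciprocal} if all its junction elements are separable.
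\end{definition}

Wires, open and short circuits, series and parallel junctions and ideal transformers are separable junction elements. Any separable structure can be built from them, with a number of elements bounded in terms of the number of ports. The gyrator $f_1=e_2$, $f_2=-e_1$ and the circulator are not separable. Positive element values other than one are obtained with transformers.

Every network is a port-Hamiltonian DAE system $(\M,\cL)$ in the sense of \cite{SchM23}, with nonnegative Lagrange structure $\cL$. Conversely, every such system has the port behavior of a network. Indeed, $\M$ is the structure of a static network (see the next section), and in suitable coordinates $\cL$ is a product of scalar relations $x=e$, $x=0$ and $e=0$. These are capacitors, open circuits and short circuits.

\begin{definition}
Two networks are \emph{behaviorally equivalent} if their $C^\infty$ solutions on $\mR$ give the same set of external port trajectories. They are \emph{equivalent} if the same holds for their solutions over $\mK$, with $\frac{d}{dt}$ replaced by $s$.

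A \emph{replacement} cuts a subnetwork out of a network and inserts an equivalent one. It is \emph{behavioral} if the two subnetworks are behaviorally equivalent, and \emph{reciprocal} if both are reciprocal. Its \emph{size} is the larger of their numbers of elements, and its \emph{order} is the larger of their numbers of storage elements.
\end{definition}

Clearly a (behavioral) replacement results in a (behaviorally) equivalent network.

\subsection{Coordinate representations}
Introduce the incoming and outgoing waves $a=e+f$ and $b=e-f$. A maximally monotone structure is the same as a relation $b=Ta$ with $T$ a contraction. It is Dirac if $T$ is orthogonal, resistive if $T$ is symmetric, and separable if $T$ is both. A resistor has $T=0$.

Let $T$ describe the static network that is left when the storage elements are removed. Let $x$ collect the capacitor efforts and inductor flows, and let $\Sigma$ be diagonal, with entry $1$ for a capacitor and $-1$ for an inductor. The storage elements receive the wave $x+\dot x$ and return $\Sigma(x-\dot x)$. Hence, with $\xi:=x-\dot x$, the network is the DAE system
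\bq\label{eq:real}
\bma x+\dot x \\ b \ema=\Theta \bma \xi \\ a \ema, \qquad \Theta=\bma A & B \\ C & D \ema:=T\bma \Sigma & 0 \\ 0 & I \ema .
\eq
We call the contraction $\Theta$ the \emph{realization} of the network. Over $\mK$ the solutions are
\[
\xi=(\zeta I-A)^{-1}Ba, \quad b=Sa, \qquad S:=D+C(\zeta I-A)^{-1}B, \quad \zeta:=\frac{1+s}{1-s}.
\]
Thus equivalence means equality of the transfer functions $S$. The pencil in \eqref{eq:real} is regular, so a smooth solution exists for every smooth $a$. The solutions with $a=0$ grow at most polynomially as $t \to \infty$, since $A$ is a contraction. Considering $a=a_0e^{st}$ with $s>0$, we see that behavioral equivalence implies equivalence.

For a reciprocal network $S$ is symmetric, and $G=\Sigma$ satisfies
\bq\label{eq:G}
GA=A^\top G, \qquad GB=C^\top .
\eq
We recall from \cite{Wil72,AndV73} that minimal realizations of $S$ are similar. Moreover, if $S$ is symmetric, then for each of them \eqref{eq:G} has a unique solution $G$, which is symmetric and invertible.

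\section{Local equivalence of static and lossless networks}
We start from the following theorem of \cite{BaeE15,BonSZ17}. The symmetric monoidal category of linear relations between the spaces $\mR^m$ is presented by the generators addition, zero, duplication, deletion, multiplication by a scalar, cup and cap, together with a finite list of equations, some of which depend on scalar parameters.

Each generator is a subspace $V$ in at most three variables, and so defines a separable junction element. Furthermore, separable structures compose as their effort spaces do. A network of separable junction elements becomes a diagram in these generators when each element is replaced by a diagram of bounded size and each bond by a bent wire. Since wires can be inserted and removed by replacements of size two, the theorem has the following form.

\begin{lemma}\label{lem:sep}
Two networks of separable junction elements with the same effort space are connected by replacements of bounded size that involve only such elements.
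\end{lemma}

Here and below, \emph{bounded} means bounded by an absolute constant. We extend the lemma to all maximally monotone structures. For the reciprocal case compare \cite{SteZPS24}.

\begin{proposition}\label{prop:static}
There is a constant $c_0$ such that any two equivalent static networks are connected by replacements of order zero and size at most $c_0$. For reciprocal networks the replacements can be taken reciprocal.
\end{proposition}

\begin{proof}
Call a static network \emph{standard} if it consists of a separable part, with effort space $V \subset \mR^m \times \mR^l$, whose last $l$ ports are terminated on resistors and gyrators. Call it \emph{reduced} if moreover the projection $V \to \mR^m$ is injective. In this case let $\E_1$ be the image of the projection. The efforts $r_i$ at the resistors and $(u_j,v_j)$ at the gyrators are then linear functions on $\E_1$, and the structure of the network is \eqref{eq:form} with
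\[
\mu=\sum_i r_i \otimes r_i+\sum_j u_j \wedge v_j, \qquad u \wedge v:=u \otimes v-v \otimes u .
\]
By Proposition \ref{prop:known}, every maximally monotone structure thus has a reduced network whose size is bounded in terms of $m$. If the structure is resistive, no gyrators are needed. Applying this to each non-separable junction element, and inserting wires, we make any static network standard.

Suppose that a standard network is not reduced, and take $0 \neq z \in V$ with zero external efforts. The structure of two resistors is unchanged if they are placed behind a transformer with an orthogonal matrix. The same holds for two gyrators and a symplectic $4 \times 4$ matrix. We insert such transformers and count them to the separable part, which does not change $\dim V$. In this way we arrange that $z$ vanishes outside the ports of at most one resistor and one gyrator. Let $z_0$ be the restriction of $z$ to these ports, and write $V=V_0 \oplus \mR z$.

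By Lemma \ref{lem:sep} the separable part can be rebuilt as a network for $V_0$, followed at these ports by a block with effort space $\{(w,w+\lambda z_0)\}$, where $w$ and $\lambda \in \mR$ are arbitrary. The block and its terminations form a network of bounded size with at most three ports. Replace it by a reduced one. The new effort space is a linear image of a subspace of $V_0$, so $\dim V$ has dropped. After finitely many steps the network is reduced.

Two equivalent reduced networks have the same $\E_1$ and $\mu$. In particular $\sum r_i^2=\sum r_i'^2$. After adding short-circuited resistors we therefore have $r'=Or$ with $O$ orthogonal. Since $O$ is a product of orthogonal matrices acting on at most two coordinates, we can make $r=r'$. Next, each of the identities
\[
\begin{array}{l}
(u+u') \wedge v=u \wedge v+u' \wedge v, \qquad (\alpha u) \wedge v=u \wedge (\alpha v), \\[1mm]
u \wedge v=(-v) \wedge u, \qquad u \wedge (\alpha u)=0
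\end{array}
\]
is an equivalence of bounded networks with at most three ports. It can be applied once Lemma \ref{lem:sep} has been used to make the functions $u,u',v$ appear as efforts on bonds. These identities bring both skew-symmetric parts to the same form $\sum_{i<j}(\alpha_{ij}\epsilon_i) \wedge \epsilon_j$, for a fixed basis $\epsilon_i$ of $\E_1^*$. The separable parts now have the same effort space, and Lemma \ref{lem:sep} finishes the proof.
\end{proof}

An \emph{elementary reactance} is a capacitor, or a series connection of a capacitor and an inductor, with arbitrary positive values. Their transfer functions are precisely the \emph{elementary factors} $\beta=\overline g/g$, where $g$ is a real polynomial of degree one or two with roots in the open left half plane. From an elementary reactance we form two lossless two-ports, the \emph{one-way section} and the \emph{lattice section}, with transfer functions
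\[
\bma 0 & 1 \\ \beta & 0 \ema \qquad \mbox{and} \qquad
\bma 0 & \beta \\ \beta & 0 \ema=\frac12 \bma 1 & 1 \\ 1 & -1 \ema \bma \beta & 0 \\ 0 & -\beta \ema \bma 1 & 1 \\ 1 & -1 \ema .
\]
The first is a circulator with the reactance at its third port. The second is an orthogonal transformer terminated on the reactance and on its dual (flows and efforts interchanged), and is reciprocal.

\begin{definition}\label{def:moves}
The \emph{moves} are the following replacements of bounded size, and their inverses.
\begin{itemize}
\item[(M0)] A replacement of order zero and size at most $c_0$.
\item[(M1)] One or two storage elements of the same kind are placed behind a transformer with an orthogonal matrix, or an inductor is replaced by a gyrator terminated on a capacitor.
\item[(M2)] A detached loop is deleted. This is an elementary reactance closed on a resistor, or one or two storage elements closed on a junction element.
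\item[(M3)] A one-way section terminated at either port on a resistor is replaced by a resistor.
\end{itemize}
The \emph{reciprocal moves} are the reciprocal replacements among (M0)--(M2), together with (M3) for lattice sections instead of one-way sections.
\end{definition}

The moves have order at most two, and the reciprocal moves have order at most four. We speak of the \emph{general case} and of the \emph{reciprocal case}; in the latter all networks, moves and replacements are understood to be reciprocal. In the general case we may assume $\Sigma=I$ by (M1).

\begin{remark}\label{rem:rot}
Suppose the realizations of two networks differ by an orthogonal change of state coordinates that commutes with $\Sigma$. Then the networks are connected by (M0) and (M1). Indeed, the change of coordinates is a product of changes as in (M1), and Proposition \ref{prop:static} applies to the static parts.
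\end{remark}

The next statement is the local form of the classical theory of lossless equivalence \cite{Cau58,AndV73}.

\begin{proposition}\label{prop:lossless}
In the general and in the reciprocal case, two equivalent lossless networks are connected by (M0)--(M2).
\end{proposition}

\begin{proof}
The realization $\Theta$ is orthogonal. If $W$ is the unobservable subspace, then $W \times 0$ is invariant under $\Theta$, and hence so is its orthogonal complement. It is the largest invariant subspace contained in the state space, so $W$ is also the orthogonal complement of the reachable subspace. The orthogonal map $A|_W$ splits into blocks of dimension at most two.

In the reciprocal case $\diag(\Sigma,I)$ conjugates $\Theta$ into $\Theta^{-1}$, so $\Sigma W=W$, and the blocks can be taken $\Sigma$-invariant. Indeed, if $v \in W$ is a common eigenvector of the commuting matrices $\Sigma$ and $A+A^\top$, then $v$ and $Av$ span such a block.

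By Remark \ref{rem:rot} the blocks can be turned into detached loops, which we delete. Both realizations are then minimal, and so they are similar. As $A^\top A+C^\top C=I$, both have observability Gramian $I$, and therefore the similarity is orthogonal. In the reciprocal case it intertwines the two matrices $\Sigma$, by uniqueness in \eqref{eq:G}. After renumbering the storage elements, Remark \ref{rem:rot} applies.
\end{proof}

\section{Local equivalence of port-Hamiltonian DAE systems}
On $\mK^r$ consider the Hermitian form $h(u,v)=\overline u^\top v$; the words unitary and orthogonal complement will refer to $h$. For a polynomial vector $v \neq 0$, the even polynomial $h(v,v)$ is nonzero and is nonnegative on the imaginary axis. Hence
\bq\label{eq:spec}
h(v,v)=g\overline g
\eq
for a real polynomial $g$ with roots in the closed left half plane. By the Gram--Schmidt process every subspace therefore has an orthonormal basis, and every isometry between subspaces extends to a unitary matrix.

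\begin{lemma}\label{lem:gen}
The group of unitary $r \times r$ matrices is generated by the real orthogonal matrices and the matrices $\diag(\beta,1,\ldots,1)$ with $\beta$ an elementary factor.
\end{lemma}

\begin{proof}
By induction on $r$ it suffices to map a unit vector $u$ to a constant vector. It has no poles on the imaginary axis or at infinity. After multiplication by elementary factors, all its poles lie in the open left half plane. Let $\lambda$ be a pole, nonreal if possible, and let $w$ be the leading Laurent coefficient of $u$ at $\lambda$.

If $\lambda$ is real, so is $w$. Otherwise $(1-\alpha\lambda)/(1+\alpha\lambda)$ runs from $1$ to $-1$ through nonzero values as $\alpha$ runs from $0$ to $\infty$. Multiplying each component of $u$ by at most one factor $(1-\alpha s)/(1+\alpha s)$, we can therefore make $w$ real. This adds only real poles.

After an orthogonal transformation, $w$ is a multiple of the first basis vector. The identity $u(-s)^\top u(s)=1$ then gives $u_1(-\lambda)=0$. Divide $u_1$ by $\overline g/g$, where $g$ is the real minimal polynomial of $\lambda$. This creates no poles, and lowers the pole order of $u$ at the roots of $g$. In this way we remove first all nonreal poles, and then all real ones.
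\end{proof}

Let $\N$ be a network with $m$ external ports and $r$ resistors. Removing the resistors leaves its \emph{lossless part}. The transfer function $\hS$ of this part is unitary of size $m+r$, and has $S$ as its leading block. In the reciprocal case it is symmetric.

\begin{lemma}\label{lem:mult}
Suppose that the lossless parts of $\N$ and $\N'$ satisfy
\bq\label{eq:mult}
\hS'=\diag(I_m,U)\,\hS\,\diag(I_m,U')
\eq
with $U,U'$ unitary, where $U'=U^\top$ in the reciprocal case. Then $\N$ and $\N'$ are connected by moves.
\end{lemma}

\begin{proof}
Call a unitary matrix \emph{positive} if it is a product of the generators in Lemma \ref{lem:gen}, without inverses. Inserting a one-way section in front of a resistor multiplies the corresponding row or column of $\hS$ by $\beta$. A lattice section multiplies both. By Proposition \ref{prop:static} we may also insert, in front of all resistors, the Dirac structure that multiplies the waves going to them by $O$ and the waves coming from them by $O'$. Here $O,O'$ are any orthogonal matrices, with $O'=O^\top$ in the reciprocal case. Thus the operation \eqref{eq:mult} can be performed by moves when $U$ and $U'$ are positive.

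Since $\beta \diag(\beta^{-1},1,\ldots,1)$ is positive, there is a product $\gamma$ of elementary factors such that $\gamma U$ and $\gamma U'$ are positive. Apply the pair $\gamma U,\gamma U'$ to $\N$, and the pair $\gamma I,\gamma I$ to $\N'$. The resulting lossless parts are equivalent, and Proposition \ref{prop:lossless} applies.
\end{proof}

In the reciprocal case, equivalent networks need not satisfy \eqref{eq:mult}; for example, that relation preserves $\det \hS$ modulo squares. To describe the obstruction, associate with a symmetric unitary $\hS$ the semilinear map
\[
\iota(v):=\overline{\hS v}, \qquad \mbox{which satisfies} \quad \iota^2=\mathrm{id}, \quad h(\iota u,\iota v)=\overline{h(u,v)}.
\]
For a unitary matrix $L$ one has
\bq\label{eq:inter}
L\iota=\iota' L \quad \Longleftrightarrow \quad \hS'=\overline L\,\hS\,\overline L^\top .
\eq
Put $\tau:=-s^2$, and let $\phi \neq 0$ be a real polynomial in $\tau$ that is nonnegative for $\tau \geq 0$. Write $\phi=g\overline g$ as in \eqref{eq:spec}. By Foster's reactance theorem \cite{Bel68}, $\overline g/g$ is the transfer function of a lossless reciprocal one-port. Let $[\phi]$ be the network without external ports obtained by closing this one-port on a resistor. By Proposition \ref{prop:lossless} it is well defined up to moves. Its space $\mK$ is spanned by the vector $v=g$, which satisfies
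\bq\label{eq:line}
\iota v=v, \qquad h(v,v)=\phi .
\eq

We need the classification of quadratic forms over $\mR(\tau)$, due to Witt \cite{Wit37}. Two nondegenerate forms are isometric if they have the same dimension, the same determinant modulo squares, and the same signature at all but finitely many real values of $\tau$. (This also follows from Milnor's exact sequence and Witt cancellation; see \cite[Chapter IX]{Lam05}.)

\begin{lemma}\label{lem:closed}
Every network $[\phi]$ is connected to the empty network by reciprocal moves.
\end{lemma}

\begin{proof}
Suppose that the diagonal forms $\langle \phi_1,\ldots,\phi_r \rangle$ and $\langle \phi_1',\ldots,\phi_r' \rangle$ are isometric over $\mR(\tau)$. By \eqref{eq:line}, the $\mK$-linear extension of the isometry is unitary and intertwines the maps $\iota$. So by \eqref{eq:inter} and Lemma \ref{lem:mult}, the disjoint union of the $[\phi_i]$ is connected to that of the $[\phi_i']$.

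Modulo squares, $\phi=\ell_1 \cdots \ell_j\, p_1 \cdots p_k$. Here $\ell_i=\tau+\alpha_i$ with $0 \leq \alpha_1<\cdots<\alpha_j$, and the $p_i$ are positive irreducible quadratics. Consider the forms
\[
\langle \phi,\ell_2,\ell_4,\ldots,1,\ldots,1 \rangle \qquad \mbox{and} \qquad \langle \ell_1,\ell_3,\ldots,p_1,\ldots,p_k,1,\ldots,1 \rangle,
\]
padded to equal dimension. Their determinants agree modulo squares. If exactly $\ell_1,\ldots,\ell_i$ are negative at a generic $\tau$, then $\phi$ has sign $(-1)^i$ there, and both forms have $\lceil i/2 \rceil$ negative entries. Hence they are isometric.

The networks $[1]$ and $[\tau]$ are an open-circuited and a short-circuited resistor. All other $[\ell_i]$, and all $[p_i]$, are detached loops. These can be created and deleted by (M0) and (M2), and the claim follows.
\end{proof}

This leads to the first main result.

\begin{theorem}\label{th:moves}
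Two networks have the same transfer function if and only if they are connected by a finite sequence of the moves of Definition \ref{def:moves}. Two reciprocal networks have the same transfer function if and only if they are connected by a finite sequence of reciprocal moves.
\end{theorem}

\begin{proof}
Moves are replacements, so they preserve $S$. Conversely, let $\N$ and $\N'$ have the same $S$, and let $\cP=\mK^m \times 0$ be the subspace of the external ports.

In the general case, add short-circuited resistors until both networks have equally many resistors. For $p,q \in \cP$, the value of $h$ on $p+\hS q$ depends on $\hS$ only through $S$. Since $h(v,v)=0$ implies $v=0$, the map $p+\hS q \mapsto p+\hS' q$ is a well-defined isometry. It extends to a unitary matrix that is the identity on $\cP$, and so has the form $\diag(I,U)$. The unitary matrices $\diag(I,U)\hS$ and $\hS'$ agree on $\cP$. This gives \eqref{eq:mult}, and Lemma \ref{lem:mult} applies.

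In the reciprocal case $h(\iota q,p)=q^\top Sp$ for $p,q \in \cP$. As before, $p+\iota q \mapsto p+\iota' q$ is therefore an isometry from $\cP+\iota\cP$ onto $\cP+\iota'\cP$. It is the identity on $\cP$ and intertwines $\iota$ and $\iota'$. The orthogonal complements $E$ and $E'$ of these two spaces are invariant under $\iota$ and $\iota'$, respectively.

For $v \neq 0$, at least one of the $\iota$-fixed vectors $v+\iota v$ and $s(v-\iota v)$ is nonzero. By induction on the dimension, $E$ thus has an orthogonal basis of fixed vectors $v_i$. Multiplying by even polynomials, we take them polynomial. Put $\phi_i=h(v_i,v_i)$, and define $\phi_j'$ from $E'$ in the same way.

By Lemma \ref{lem:closed} we may add all $[\phi_j']$ to $\N$, and all $[\phi_i]$ to $\N'$. By \eqref{eq:line}, the spaces of the enlarged networks, with their forms and involutions, are
\[
(\cP+\iota\cP) \oplus E \oplus E' \qquad \mbox{and} \qquad (\cP+\iota'\cP) \oplus E' \oplus E .
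\]
They are related by a unitary matrix $L$ that is the identity on $\cP$ and intertwines the involutions. Now \eqref{eq:inter} and Lemma \ref{lem:mult} finish the proof.
\end{proof}

\begin{remark}
In the general case, relation \eqref{eq:mult} between the lossless parts of equivalent networks is classical \cite{OonY54,Bel68}, as is the splitting of lossless matrices into factors of low degree. Theorem \ref{th:moves} adds that the whole passage from one network to the other can be made by moves of bounded size with scalar sections, and that it can be made within the reciprocal class. For example, the Brune and the Bott--Duffin realizations of an impedance are connected by reciprocal moves.
\end{remark}

\section{Local equivalence without augmentation of the state}
The moves of the previous section may add many storage elements, and (M3) need not be behavioral. We now allow all replacements of bounded size. The key observation is that only the order of a replacement has to be controlled. The formulas in the proof are those for completing a contraction \cite{DavKW82}.

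\begin{lemma}\label{lem:local}
Two equivalent networks, with at most $k \leq 4$ storage elements each and any number of ports, are connected by moves (M0) and one replacement of bounded size and order at most $k$. This holds in the reciprocal case as well. If the networks are behaviorally equivalent, then the replacement is behavioral.
\end{lemma}

\begin{proof}
Both realizations have the same $D=S(1)$. Put $\Delta=(I-D^\top D)^{1/2}$ and $\Delta_*=(I-DD^\top)^{1/2}$. Then $\Delta D^\top=D^\top \Delta_*$, and
\bq\label{eq:julia}
\bma b \\ a_0 \ema=\bma D & \Delta_* \\ \Delta & -D^\top \ema \bma a \\ b_0 \ema
\eq
is a Dirac structure. For the first network define
\[
B_0=B\Delta^+, \quad C_0=\Delta_*^+C, \quad A_0=A+B_0D^\top C_0, \quad \Theta_0=\bma A_0 & B_0 \\ C_0 & 0 \ema,
\]
and similarly for the second. As $\Theta$ is a contraction, $B=B_0\Delta$ and $C=\Delta_*C_0$. Hence composing \eqref{eq:julia} with $\Theta_0$, which has input $a_0$ and output $b_0$, gives back $\Theta$.

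The matrix $\Theta_0$ is a contraction. Indeed, $D^\top C_0\xi \in \im \Delta$, so every pair $(\xi,a_0)$ with $a_0 \in \im \Delta$ occurs in this composition. For such pairs the claim follows from $\|\Theta\| \leq 1$ and $|a|^2-|b|^2=|a_0|^2-|b_0|^2$. It extends to all $a_0$ because $B_0$ vanishes on $\ker \Delta$.

Substitution shows that $(a_0,b_0)$ is a port solution of $\Theta_0$ if and only if $b_0$ takes its values in $\im \Delta_*$ and
\[
a=\Delta^+(a_0+D^\top b_0), \qquad b=Da+\Delta_*b_0
\]
is a port solution of $\Theta$. This holds over $\mK$ and for smooth functions. So $\Theta_0$ and $\Theta_0'$ are equivalent, and behaviorally so if $\Theta$ and $\Theta'$ are.

The columns of $B_0^\top,C_0,B_0'^\top,C_0'$ span a space of dimension at most $4k$. Behind a common orthogonal transformer, $\Theta_0$ and $\Theta_0'$ therefore consist of resistors and of a system with at most $4k$ ports and at most $k$ storage elements. These two small systems have networks of bounded size, and are (behaviorally) equivalent. By Proposition \ref{prop:static}, each given network can be rebuilt from \eqref{eq:julia}, the transformer, the resistors and its small network. It remains to exchange the small networks.

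In the reciprocal case $D=D^\top$, $\Delta=\Delta_*$ and $C_0\Sigma=B_0^\top$. The matrix $A_0\Sigma=A\Sigma+B_0DB_0^\top$ is symmetric, so all parts are reciprocal.
\end{proof}

Call two networks \emph{$k$-connected} if they are connected by replacements of bounded size and order at most $k$, with no intermediate network having more storage elements than the larger of the two. We will split the state as $x=(x_1,x_2)$ and apply Lemma \ref{lem:local} to the \emph{$x_1$-part} of a network. This is the subnetwork of all elements except the storage elements belonging to $x_2$.

A \emph{storage} for a matrix $\Theta$ as in \eqref{eq:real} is a matrix $Q>0$ such that
\[
d_Q(x,a):=|x|_Q^2+|a|^2-|Ax+Ba|_Q^2-|Cx+Da|^2 \geq 0 \quad \mbox{for all } x,a .
\]
In a $Q$-orthonormal basis, $\Theta$ is then the realization of a network $\N_Q$. If $D=D^\top$ and a symmetric invertible $G$ with \eqref{eq:G} is given, call $Q$ \emph{reciprocal} if $Q=GQ^{-1}G$. In that case we choose the basis such that also $G=\Sigma$, and take $\N_Q$ reciprocal. By Remark \ref{rem:rot}, $\N_Q$ is determined up to (M0) and (M1), which are behavioral.

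\begin{lemma}\label{lem:rank}
Let $2 \leq k \leq 4$, and let $Q,Q'$ be storages with $\rank(Q-Q') \leq k$. Then $\N_Q$ and $\N_{Q'}$ are $k$-connected by behavioral replacements. These can be taken reciprocal if $Q$ and $Q'$ are reciprocal.
\end{lemma}

\begin{proof}
The space $X_2=\ker(Q-Q')$ has the same orthogonal complement $X_1$ for $Q$ and for $Q'$. In the reciprocal case the involutions $G^{-1}Q$ and $G^{-1}Q'$ agree exactly on $X_2$. They therefore leave $X_2$ invariant, and being self-adjoint for $Q$ and $Q'$ respectively, also $X_1$. So the bases defining the two networks can be adapted to $X_1 \oplus X_2$ and chosen equal on $X_2$. The $x_1$-parts then have similar realizations, and Lemma \ref{lem:local} applies.
\end{proof}

Now let $\Theta$ be observable and have a storage. We recall the available storage of Willems \cite{Wil72}. Along the recursion $x_{j+1}=Ax_j+Ba_j$, $b_j=Cx_j+Da_j$, the supremum of $\sum_{j<l}(|b_j|^2-|a_j|^2)$ over the inputs is a quadratic form in $x_0$. It is nondecreasing in $l$ and is bounded by every storage. Its limit $Q_-$ is positive definite by observability, and Bellman's equation reads $\min_a d_{Q_-}(x,a)=0$ for all $x$.

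Hence there is a matrix $H$ with $(x,Hx) \in \ker d_{Q_-}$ for all $x$. Put $F=A+BH$ and $\rho(w)=d_{Q_-}(0,w)$. The storages are then exactly the matrices $Q=Q_-+P$ with $P \geq 0$ and
\bq\label{eq:delta}
\delta_P(x,w):=d_Q(x,Hx+w)=|x|_P^2+\rho(w)-|Fx+Bw|_P^2 \geq 0 .
\eq

\begin{lemma}\label{lem:chain}
If $\Theta$ is observable, then every storage is joined to $Q_-$ by a finite chain of storages whose consecutive differences have rank at most two.
\end{lemma}

\begin{proof}
Let the storage be $Q_-+P$. For an $F$-invariant subspace $W$ put $|x|_{P_W}:=\min_{v \in W}|x+v|_P$. With $v$ a minimizer,
\[
|Fx+Bw|_{P_W}^2 \leq |F(x+v)+Bw|_P^2 \leq |x|_{P_W}^2+\rho(w),
\]
so $Q_-+P_W$ is a storage. Let $W$ run from $0$ to the whole space through invariant subspaces, in steps of dimension at most two. Then $P_W$ runs from $P$ to $0$. Since $P_W=P^{1/2}(I-\Pi)P^{1/2}$, with $\Pi$ the orthogonal projection onto $P^{1/2}W$, the steps have rank at most two.
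\end{proof}

\begin{theorem}\label{th:general}
There is a constant $c$ with the following property. Any two equivalent networks with at most $n$ storage elements are connected by replacements of size at most $c$ and order at most two, through networks with at most $n$ storage elements. If the two networks are behaviorally equivalent, then all replacements can be taken behavioral.
\end{theorem}

\begin{proof}
If a realization is unobservable, then $\ker C$ contains an $A$-invariant subspace of dimension one or two. By Remark \ref{rem:rot} we take it as the $x_1$-space. Then $x_1$ does not enter the outputs of the $x_1$-part, which is therefore behaviorally equivalent to a static network. Lemma \ref{lem:local} removes $x_1$. So we may assume both realizations to be observable.

For the first statement we also remove, in the same way, $A^\top$-invariant subspaces of $\ker B^\top$; here $x_1=0$ over $\mK$. We arrive at minimal, hence similar, realizations.

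For the second statement we show that the observable realizations are already similar. An eigenvector of $A$ with eigenvalue of modulus one would lie in $\ker C$, so $I+A$ is invertible. The outputs for $a=0$ are $Ce^{t\widetilde A}\xi_0$, where $\widetilde A=(A+I)^{-1}(A-I)$, and they determine $\xi_0$. Both networks have the same such outputs. This defines an isomorphism $L:\xi_0 \mapsto \xi_0'$ with $C'L=C$ and $L\widetilde A=\widetilde A'L$, hence $LA=A'L$. Now $S=S'$ gives $D=D'$ and $C'(\zeta I-A')^{-1}(LB-B')=0$, so $LB=B'$.

In either case the networks are $\N_Q$ and $\N_{Q'}$ for two storages of one observable $\Theta$. Lemmas \ref{lem:rank} and \ref{lem:chain} connect both to $\N_{Q_-}$.
\end{proof}

\subsection{Reciprocal networks}
The chain of Lemma \ref{lem:chain} leaves the reciprocal class. To return to it we use the classical symmetrization of a storage; cf. \cite{Wil72,AndV73,SchSC25}. With $G$ as above, put $\sigma(Q):=Q\,|Q^{-1}G|$. Here the absolute value is applied to the eigenvalues of $Q^{-1}G$, which is diagonalizable over $\mR$. The map $\sigma$ is continuous, does not depend on the coordinates, and fixes the reciprocal storages.

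\begin{lemma}\label{lem:sym}
If $Q$ is a storage, then $\sigma(Q)$ is a reciprocal storage and $\ker d_{\sigma(Q)} \subset \ker d_Q$. If $Q_0$ is a reciprocal storage with $\rank(Q-Q_0) \leq 2$, then $\rank(\sigma(Q)-Q_0) \leq 4$.
\end{lemma}

\begin{proof}
Choose coordinates in which $G=\Sigma$ and $Q$ is diagonal, so that $\sigma(Q)=I$. With $\widehat Q=\diag(Q,I)$ we have $\Theta^\top \widehat Q\Theta \leq \widehat Q$. Conjugation by $\diag(\Sigma,I)$ gives $\Theta \widehat Q\Theta^\top \leq \widehat Q$. Hence $Z=\Theta^\top\Theta$ satisfies
\[
Z\widehat QZ \leq \Theta^\top \widehat Q\Theta \leq \widehat Q .
\]
So the eigenvalues of $Z$ are at most one, and $I$ is a storage. On a vector fixed by $Z$ both inequalities are equalities, which gives the inclusion of the kernels.

Next let $Y=\ker(Q-Q_0)$ and $J=Q_0^{-1}G$, so that $J^2=I$. The space $Y \cap JY$ is $J$-invariant and has codimension at most four. On it $Q^{-1}G=J$, hence $|Q^{-1}G|=I$ and $\sigma(Q)=Q=Q_0$.
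\end{proof}

Now let $\Theta$ be minimal, and let $\K$ be the intersection of $\ker P$ over all storages $Q_-+P$. By \eqref{eq:delta}, $\K$ is $F$-invariant and contains $B\ker\rho$. Thus $F,B,\rho$ and all $P,\delta_P$ descend to the quotients by $\K$ and $\ker\rho$. From now on we regard them as defined there.

On the quotients $\rho>0$, and by averaging there is a storage with $P>0$. For these two norms $\bma F & B \ema$ is a contraction. As $(F,B)$ is controllable, all eigenvalues of $F$ lie in the open unit disc. Consequently $\delta_P \geq 0$ alone implies $P \geq 0$, and so characterizes the storages. Call a storage \emph{strict} if $\delta_P>0$. The strict storages form a convex set, which is open in the affine space of symmetric matrices $Q$ with $(Q-Q_-)\K=0$.

\begin{lemma}\label{lem:face}
Let $\Theta$ be minimal, and let $Q$ be a storage that is not strict. Then there is a storage $Q'$ with $\rank(Q'-Q) \leq 2$ and $\ker d_{Q'} \subsetneq \ker d_Q$.
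\end{lemma}

\begin{proof}
Let $Q=Q_-+P$, and let $\Z \neq 0$ be the complexified kernel of $\delta_P$. Put $p(x,w)=x$ and $p_+(x,w)=Fx+Bw$, and let $Y=p\Z+p_+\Z$. On $\Z$ the gradient of $\delta_P$ vanishes:
\bq\label{eq:grad}
Pp=F^\top Pp_+, \qquad \rho w=B^\top Pp_+ .
\eq
Suppose that $p-\kappa p_+$ and $p_+-\kappa p$ map $\Z$ onto $Y$ for all complex $\kappa$ with $|\kappa|<1$. Then $p\Z=p_+\Z=Y$, and \eqref{eq:grad} gives $(F^\top-\kappa I)PY=PY$ for all these $\kappa$. Since they include $0$ and all eigenvalues of $F$, it follows that $PY=0$. By \eqref{eq:grad}, $w=0$ on $\Z$. But then $(F-\kappa I)Y=Y$ for all $|\kappa|<1$. So $Y=0$ and $\Z=0$, a contradiction.

Hence there are a complex vector $q$ and a number $|\kappa|<1$ such that the functions $q^\top p$ and $q^\top p_+$, named $l_1$ and $l_2$ in a suitable order, satisfy $l_2=\kappa l_1$ on $\Z$ and $l_1|_{\Z} \neq 0$. Add to $P$ the real form $\pm\varepsilon|q^\top x|^2$, which has rank at most two. Choose the sign such that the result $P'$ has $\delta_{P'}=\delta_P+\varepsilon(|l_1|^2-|l_2|^2)$. By convexity,
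\[
|l_2|^2 \leq |\kappa|\,|l_1|^2+(1-|\kappa|)^{-1}|l_2-\kappa l_1|^2 .
\]
The last term is at most a constant times $\delta_P$, because $l_2-\kappa l_1$ vanishes on $\Z$. For small $\varepsilon>0$ we obtain $\delta_{P'} \geq \frac12\delta_P+\varepsilon(1-|\kappa|)|l_1|^2$, which proves the claim.
\end{proof}

\begin{theorem}\label{th:rec}
There is a constant $c$ with the following property. Any two equivalent reciprocal networks with at most $n$ storage elements are connected by reciprocal replacements of size at most $c$ and order at most four, through networks with at most $n$ storage elements.
\end{theorem}

\begin{proof}
By \eqref{eq:G}, the realization of a reciprocal network is minimal as soon as it is observable. If it is not, then $\ker C$ contains an $A$-invariant subspace $W$ of dimension one or two. By Remark \ref{rem:rot} we take $W+\Sigma W$ as the $x_1$-space. The $x_1$-part has at most four storage elements, and $W$ is still unobservable in it.

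A minimal realization of its transfer function has a storage, by the reduction in the proof of Theorem \ref{th:general}. By Lemma \ref{lem:sym} it has a reciprocal storage. So the $x_1$-part is equivalent to a reciprocal network with fewer storage elements, and Lemma \ref{lem:local} applies. We may therefore assume that the networks are $\N_Q$ and $\N_{Q'}$, for reciprocal storages of one minimal $\Theta$ with its unique $G$.

Let a reciprocal storage not be strict. Lemma \ref{lem:face}, followed by Lemma \ref{lem:sym}, gives a reciprocal storage that differs from it by rank at most four and has a smaller $\ker d$. By repetition and Lemma \ref{lem:rank}, we may assume that $Q$ and $Q'$ are strict. By Lemma \ref{lem:sym}, $\sigma$ maps the convex set of strict storages onto the set of strict reciprocal storages, so the latter set is connected. It therefore suffices to treat $Q'$ in a small neighborhood of $Q$.

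Choose coordinates with $Q=I$ and $G=\Sigma=\diag(I,-I)$, and write $Q'=\exp X$ with $X$ symmetric. Reciprocity of $Q'$ means $\Sigma X\Sigma=-X$, so the diagonal blocks of $X$ vanish. The singular value decomposition of its off-diagonal block gives $X=X_1+\cdots+X_l$. Here the $X_j$ are symmetric of rank two, have mutually orthogonal ranges, and anticommute with $\Sigma$.

Put $Q_j=\exp(X_1+\cdots+X_j)$. These matrices satisfy $Q_j=GQ_j^{-1}G$ and $\|Q_j-I\| \leq \|Q'-I\|$. They agree with $Q$ on $\K$, since $\K \subset \ker X$. As $Q$ is strict, they are storages when $Q'$ is close to $Q$. Their consecutive differences have rank two, and Lemma \ref{lem:rank} finishes the proof.
\end{proof}

\subsection{The order of the replacements}
The orders two and four in Theorems \ref{th:moves}, \ref{th:general} and \ref{th:rec} cannot be lowered, even if the size of the replacements and of the intermediate networks is unrestricted.

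\begin{proposition}\label{prop:sharp}
There are behaviorally equivalent one-ports that are not connected by replacements of order at most one. There are equivalent reciprocal one-ports that are not connected by reciprocal replacements of order at most three.
\end{proposition}

\begin{proof}
Call a network \emph{aperiodic} if $(\zeta I-A)^{-1}B$ has no nonreal poles. We show that the replacements in question preserve this property. Let $x_2$ belong to the storage elements that are not replaced. The $x_1$-parts before and after the replacement are equivalent. Hence $\xi_2$, and the input $u$ and output $y$ of the $x_1$-part, are the same rational functions before and after, for each constant $a$. If the first network is aperiodic, they have no nonreal poles.

Let $(A',B',C',D')$ be the realization of the new $x_1$-part, and suppose that $\xi_1'=(\zeta I-A')^{-1}B'u$ has a nonreal pole $\lambda$. This is impossible in dimension at most one. In the reciprocal case, in dimension at most three, $\lambda$ is a simple eigenvalue of $A'$. Let $v$ be its eigenvector. The left eigenvector is $v^\top\Sigma'$, and the pole forces $(C'v)^\top=v^\top\Sigma'B' \neq 0$. The residue of $\xi_1'$ is a nonzero multiple of $v$, so $y=C'\xi_1'+D'u$ has a pole at $\lambda$. This is a contradiction.

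A resistor is aperiodic. Now take a section whose factor $\beta$ has nonreal poles, and terminate it on a resistor such that the wave reaching the resistor is $\beta a$. This wave is a constant linear combination of $\xi$ and $a$, so the network is not aperiodic. With a one-way section it is behaviorally equivalent to a resistor. With a lattice section it is reciprocal and equivalent to a resistor.
\end{proof}

\section{Conclusions}
For linear passive networks with ideal transformers, equality of transfer functions is generated by a fixed list of passive moves of bounded size, both with and without gyrators. In particular, a property of networks depends on the transfer function alone as soon as it is invariant under these moves. With general replacements of bounded size, no additional storage elements are needed. Three questions are not settled here: behavioral equivalence within the reciprocal class, indefinite Lagrange structures, and the number of steps that may be required.

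\end{document}
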